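# Pricing Over-Exploration in Decentralized High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Bayesian Optimization (BO) algorithms replace the exploration term of GP-UCB with an upper bound that can be computed locally on the factor graph of the objective. Bardou, Thiran and Begin tightened this bound in their algorithm DuMBO to reduce over-exploration. We ask how much regret over-exploration causes when the objective is drawn from its Gaussian prior, and we answer for finite grids with observed factor outputs. (i) We find the exact leading term of the Bayesian regret. For the usual sum of standard deviations, the regret ratio to GP-UCB converges to the mean size of a *critical droplet*, the set of factors on which two tied maximizers differ. (ii) With $n$ factors, the ratio is $1$ for disjoint factors and bounded on long chains over a fixed grid. It tends to $n$ on every tree of pairwise factors as the grid grows. On bounded-degree expanders with large factors it is of order $n$, and so is the ratio of DuMBO. (iii) We give an additive acquisition function, using one shared scalar, whose ratio is $1$ on every factor graph.

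## 1 Introduction

BO maximizes a noisy black-box function $f$ by placing a Gaussian process (GP) prior on it. Its best-known rule, GP-UCB [2], queries a maximizer of $\mu_t(x)+\beta_t^{1/2}\sigma_t(x)$, where $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation.

In high dimension, $f$ is often modeled as a sum of $n$ factors, each depending on some of the variables. The mean $\mu_t$ is then a sum over factors, but $\sigma_t$ is not. Most decomposing algorithms use the sum of the factors' standard deviations instead [3, 4, 5], which can be $\sqrt n$ times too large. Bardou, Thiran and Begin [1] identify the resulting over-exploration as a weakness. In their algorithm DuMBO, neighboring factors pool their variances, and the resulting term is proved to lie between $\sigma_t$ and the sum.

A pointwise comparison does not say what the excess costs. An excess that is the same at two competing inputs does not affect the choice between them. This leads to our question: *on a given factor graph, by how much does a decentralized exploration term multiply the regret of GP-UCB?*

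We show that the multiplier has a limit and we give a formula for it. In the long run, almost all the Bayesian regret is spent separating two nearly tied maximizers, and only the factors on which they differ matter. The question thus becomes one about the maximizers of a Gaussian field on the factor graph, which we settle for three families of graphs. The formula also shows how to remove the loss while keeping the acquisition function additive.

## 2 Background

### 2.1 State of the Art

**Decomposing BO algorithms.** The sum of standard deviations was introduced in [3] and extended to overlapping factors in [4, 5]. GP-UCB with observed factor outputs is studied in [6], and the corresponding version of DuMBO is called ADD-DuMBO in [1]. These works concern upper bounds on regret. We know of no result that determines the regret ratio between two of these exploration terms.

**Combinatorial semi-bandits.** Our setting is a semi-bandit with $n$ items per action. The sum of standard deviations corresponds to CombUCB1 [7], and GP-UCB to ESCB [8]. Their gap-dependent regret bounds carry factors $n$ and $\log^2 n$, respectively [7, 9]. The order of the latter bound can be reached with budgeted linear maximization [10] or Thompson sampling [11]. These bounds are worst-case over action sets and do not say on which factor graphs the two rules really differ.

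**Bayesian regret.** For independent arms, Lai [12] found the $\log^2T$ rate and expressed its constant through the prior density of ties. Finite-time upper bounds, also for linear bandits, appear in [13]. We borrow Lai's idea of integrating the inverse gap against the prior.

**Spin glasses.** Critical droplets come from the work of Newman and Stein (see [14]). Chatterjee [15] proved that their mean size in the Edwards–Anderson model is at least of the order of the side of the box. With independent factor values, our prior is the nonhierarchical random energy model of Bolthausen and Kistler [16], who computed its free energy. Expansion is used in [17] to produce glassy order in models built from codes. Our question requires droplet sizes to within constant factors for Gaussian factor priors, which these works do not provide.

### 2.2 The Price of Over-Exploration

We call *price* the limiting ratio between the Bayesian regret of a rule and that of GP-UCB. Table 1 lists some consequences of our results.

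*Table 1: Price with $n$ factors and $q$ values per variable. The cycles have pairwise factors. The expanders have bounded degrees and large factors.*

| Exploration term | Disjoint factors | Cycle, $q$ fixed | Cycle, $q\to\infty$ | Expander |
|---|---|---|---|---|
| Sum [3, 4, 5] | $1$ | $O(1)$ | $n$ | $\Theta(n)$ |
| DuMBO [1] | $1$ | $O(1)$ | $n/3$ | $\Theta(n)$ |
| Gap-scaled (Section 5) | $1$ | $1$ | $1$ | $1$ |

Section 3 gives the model and the regret formula. Section 4 relates the price to the factor graph, and Section 5 presents the new rule. All proofs are in the appendices.

## 3 Problem Formulation and First Results

### 3.1 Core Assumptions

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. The domain is $\mathcal D=[q]^d$ with $q\ge2$.

Factor $i\in[n]$ uses a nonempty set of variables $\mathcal V_i$, and variable $j\in[d]$ is used by a nonempty set of factors $\mathcal F_j$. For $A\subseteq[d]$, let $\mathcal F(A)=\bigcup_{j\in A}\mathcal F_j$. The neighborhood of factor $i$ is $\mathcal N_i=\mathcal F(\mathcal V_i)$. We write $\bar d=\max_i|\mathcal V_i|$ for the maximum factor size and $\ell=\max_j|\mathcal F_j|$.

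**Assumption 3.1.** The objective is $f(x)=\sum_i f^{(i)}(x_{\mathcal V_i})$. The $f^{(i)}$ are independent centered GPs whose kernels $k^{(i)}$ are strictly positive definite on $[q]^{\mathcal V_i}$.

**Assumption 3.2.** A query at $x$ returns all $n$ values $f^{(i)}(x_{\mathcal V_i})$, each with independent Gaussian noise of variance $\sigma^2>0$.

This is the decomposed-output model of [1, Appendix C]. It keeps the factors independent under the posterior, so that $\sigma_t^2=\sum_i(\sigma_t^{(i)})^2$. The comparison of exploration terms in [1] rests on this identity, which generally fails when only the total is observed.

We call each value $f^{(i)}(a)$ an *entry*. Let $\theta$ be the vector of all entries and $K$ its covariance matrix. Assumptions 3.1 and 3.2 hold throughout. The next one is used only in Section 4.

**Assumption 3.3.** All entries have unit variance, and for some $\kappa\in(0,1]$:

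- (a) $k^{(i)}(a,b)\le1-\kappa$ for all $i$ and all $a\ne b$;
- (b) $K\succeq\kappa I$.

Part (b) implies part (a). Matérn and squared-exponential kernels with a fixed lengthscale satisfy (a) with $\kappa$ independent of $q$ and $\bar d$. They satisfy (b) with $\kappa$ independent of $q$, because their spectral densities are bounded below on $[-\pi,\pi]^{\mathcal V_i}$.

### 3.2 Acquisition Functions

As in [1, Theorem 5.2], fix $\delta\in(0,1)$ and let $\beta_t=2\log\big(|\mathcal D|\pi^2t^2/(6\delta)\big)$. Using the posterior before round $t$, set

$$u_t(x)=\beta_t^{1/2}\big(\sigma_t^{(i)}(x_{\mathcal V_i})\big)_{i\in[n]}.$$

An *exploration term* is a norm $B$ on $\mathbb R^n$ that is coordinatewise nondecreasing on $\mathbb R_+^n$ and satisfies $B\ge\|\cdot\|$. The rule $\mathrm{UCB}(B)$ queries an exact maximizer $x^t$ of $\mu_t(x)+B(u_t(x))$. GP-UCB, DuMBO and the sum of standard deviations correspond to

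$$B_{\rm cen}(u)=\|u\|,\qquad B_{\rm nb}(u)=\sum_{i=1}^n\sqrt{\sum_{k\in\mathcal N_i}\frac{u_k^2}{|\mathcal N_k|^2}},\qquad B_{\rm add}(u)=\sum_{i=1}^n|u_i|.$$

The inequalities $B_{\rm cen}\le B_{\rm nb}\le B_{\rm add}$ of [1, Theorem 3.5] follow from the triangle inequality. The regret is $R_T=\sum_{t\le T}(\max f-f(x^t))$. Expectations are over both the prior and the noise.

### 3.3 Exact Regret

For $x\neq y$, let

$$A(x,y)=\{j:x_j\ne y_j\},\qquad S(x,y)=\mathcal F(A(x,y)),\qquad v(x,y)=\operatorname{Var}(f(x)-f(y)).$$

The *tie density* of the pair is

$$\rho(x,y)=\frac{\Pr\big(f(x)=\max f\ \big|\ f(x)-f(y)=0\big)}{\sqrt{2\pi v(x,y)}}.$$

Sums over $\{x,y\}$ run over unordered pairs of distinct points, and $\mathbf 1_S$ is the indicator vector of $S$.

**Theorem 3.4.** *For every factor graph and every exploration term $B$, the rule $\mathrm{UCB}(B)$ satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E R_T}{\log^2T}=4\sigma^2W(B),\qquad W(B)=\sum_{\{x,y\}}\rho(x,y)\,B\big(\mathbf 1_{S(x,y)}\big)^2. \tag{1}$$

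The proof is in Appendix A. The price of $B$ is therefore $\Pi(B)=W(B)/W(B_{\rm cen})$, where the denominator is positive by Lemma B.2.

Draw a pair with probability proportional to $\rho(x,y)|S(x,y)|$, and call the set $\mathsf S=S(x,y)$ the *critical droplet*. Then

$$\Pi(B)=\mathbb E\,\frac{B(\mathbf 1_{\mathsf S})^2}{|\mathsf S|},\qquad\text{and in particular}\qquad \Pi(B_{\rm add})=\mathbb E|\mathsf S|. \tag{2}$$

Hence $1\le\Pi(B_{\rm nb})\le\Pi(B_{\rm add})\le n$.

Droplets are connected (Lemma B.1). For disjoint factors this gives $|\mathsf S|=1$, so the price is exactly $1$, although $B_{\rm add}$ can exceed $B_{\rm cen}$ by a factor $\sqrt n$.

## 4 Over-Exploration and the Factor Graph

### 4.1 Banded Graphs

A factor graph is *$w$-banded* if the variables can be numbered so that each $\mathcal V_i$ lies within $w$ consecutive indices. Chains and cycles of pairwise factors are $3$-banded.

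**Theorem 4.1.** *Under Assumption 3.3, every $w$-banded factor graph satisfies $\Pi(B_{\rm add})\le C(q,w,\ell,\kappa)$, whatever $n$ and $d$.*

The proof is in Appendix C. On these graphs, a tighter exploration term can gain at most a constant factor.

### 4.2 Large Grids

The constant in Theorem 4.1 must depend on $q$. Call a factor graph *strictly balanced* if

$$|\mathcal F(A)|/n>|A|/d\qquad\text{for every nonempty }A\subsetneq[d].$$

Two large families have this property.

- Trees with one pairwise factor per edge. Rooting the tree outside $A$ gives $|\mathcal F(A)|\ge|A|$, while $n=d-1$.
- Connected graphs with all $|\mathcal V_i|=\bar d$ and all $|\mathcal F_j|=\ell$. Counting incidences gives $\ell|A|<\bar d\,|\mathcal F(A)|$ and $\ell d=\bar dn$.

**Theorem 4.2.** *Fix a strictly balanced factor graph and kernels $k^{(i)}$ on $\mathbb Z^{\mathcal V_i}$. Suppose that Assumption 3.3 holds with the same $\kappa$ for all $q$, and that $\sup_{\|a-b\|_\infty\ge L}|k^{(i)}(a,b)|\to0$ as $L\to\infty$. Then $\Pr(\mathsf S=[n])\to1$ as $q\to\infty$. Consequently, for every exploration term,*

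$$\lim_{q\to\infty}\Pi(B)=B(\mathbf 1_{[n]})^2/n.$$

The proof is in Appendix D. The limit for $B_{\rm add}$ is $n$, the largest possible value. For DuMBO it is $n/N$ when all neighborhoods have size $N$. The theorem covers Matérn and squared-exponential priors on grids that span many lengthscales.

### 4.3 Expanders

Large factors, which motivated [1], can make droplets macroscopic even for binary variables. Call a factor graph a *$\Lambda$-expander* if

$$|\mathcal F(A)|\ge n\min\{\Lambda|A|/d,\ 1/4\}\qquad\text{for all }A\subseteq[d].$$

Call $B$ *$r$-local* if $B=\sum_i b_i$, where $b_i$ is any real function of the coordinates within distance $r$ of $i$. Here factors $i$ and $k$ are adjacent when $k\in\mathcal N_i$. Thus $B_{\rm add}$ is $0$-local and $B_{\rm nb}$ is $1$-local. Let $N_{\min}$ and $N_{\max}$ be the smallest and largest neighborhood sizes.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Under Assumption 3.3(a), on every $\Lambda$-expander with $\Lambda\ge C_0\kappa^{-2}\log(2\bar d\ell/\kappa)$ and for every $q\ge2$,*

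$$\Pr(|\mathsf S|\ge n/4)\ge\frac{\kappa}{16},\qquad\frac{\kappa n}{64}\le\Pi(B_{\rm add})\le n,\qquad\frac{\kappa n}{64N_{\max}}\le\Pi(B_{\rm nb})\le\frac n{N_{\min}}.$$

*Moreover, every $r$-local exploration term has $\Pi(B)\ge\kappa n/(64N_{\max}^{4r})$.*

The proof is in Appendix E. Lemma E.3 shows that such graphs exist for all large $n$, with $\bar d$ and $\ell$ bounded in terms of $\kappa$ alone. On them, DuMBO's term improves on the sum by at most a constant factor. A bounded price requires pooling variances over a radius of order $\log n$.

## 5 Gap-Scaled UCB

The last lower bound concerns local norms of the standard deviations. We avoid it by letting the factors share one number, which does not depend on the candidate input.

Let $\hat x^t$ maximize $\mu_t$, and let $\lambda_t=\mu_t(\hat x^t)-\max_{x\ne\hat x^t}\mu_t(x)$ be its lead. *Gap-scaled UCB* queries a maximizer of $\sum_i\varphi_t^{(i)}(x_{\mathcal V_i})$, where

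$$\varphi_t^{(i)}=\mu_t^{(i)}+\frac{\beta_t\,(\sigma_t^{(i)})^2}{\max\{\lambda_t,\ \beta_t^{1/2}\sigma_t^{(i)}\}}. \tag{3}$$

Each term involves only the variables of its own factor. Computing $\lambda_t$ takes $d+1$ maximizations of the additive function $\mu_t$: one without constraint, and one under each constraint $x_j\ne\hat x_j^t$. On a tree, max-sum performs all these maximizations exactly.

The idea is that the bonus of GP-UCB reaches $\lambda_t$ exactly when the additive quantity $\beta_t\sigma_t^2/\lambda_t$ does. The maximum in the denominator caps each bonus at its usual value, so that a small lead does not inflate the exploration of poor inputs. A similar cap is used for Thompson sampling in [11].

**Theorem 5.1.** *On every factor graph, gap-scaled UCB satisfies $\mathbb ER_T/\log^2T\to4\sigma^2W(B_{\rm cen})$. Its price is $1$.*

The proof is in Appendix F. By Theorem 4.2, on a tree with a large grid this divides the asymptotic regret of the usual additive rule by nearly $n$.

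## 6 Conclusion

The asymptotic cost of a decentralized exploration term is determined by the critical droplets of the prior. It ranges from no loss to a factor $n$, and pooling variances over a bounded radius cannot remove it in general. Sharing the lead of the posterior mean does remove it.

Our results concern finite grids, observed factor outputs and exact maximization. The horizon tends to infinity before $n$ or $q$ does, and we give no rate for that limit. Finite horizons and continuous domains remain open, as does the order of the price on planar lattices with $q$ fixed.

## A Exact Regret

We prove Theorem 3.4 in a form that also applies to gap-scaled UCB. In this appendix, constants may depend on the model and on $B$.

Write $f(x)=\langle\chi_x,\theta\rangle$, where the $\chi_x$ are distinct $0/1$ vectors. Three distinct vertices of a cube are never collinear. Hence, for distinct $x,y,z$,

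$$\big(f(x)-f(y),\ f(x)-f(z)\big)\ \text{is a nondegenerate Gaussian vector.} \tag{4}$$

Let $x^*$ and $y^*$ be the best and second-best points, which are almost surely unique. Put $\Delta_x=f(x^*)-f(x)$, $\Delta=\Delta_{y^*}$ and $S=S(x^*,y^*)$.

Attach an independent noise sequence to each entry $e$. Before round $t$, let $N_e$ be the number of observations of $e$, and $Z_e$ the sum of their noises. The posterior covariance of $\theta$ is $\Sigma=(K^{-1}+\sigma^{-2}\operatorname{diag}(N_e))^{-1}$, so

$$\big((K^{-1})_{ee}+N_e/\sigma^2\big)^{-1}\le\Sigma_{ee}\le\sigma^2/N_e. \tag{5}$$

Also $\mu_t(x)-f(x)=\langle\Sigma\chi_x,\ \sigma^{-2}Z-K^{-1}\theta\rangle$. By Cauchy–Schwarz,

$$|\mu_t(x)-f(x)|^2\le\sigma_t^2(x)\Big(\theta^\top K^{-1}\theta+\sum_{e:N_e>0}\frac{Z_e^2}{\sigma^2N_e}\Big). \tag{6}$$

Call round $t$ *$\eta$-accurate* if $|\mu_t(x)-f(x)|\le\eta\|u_t(x)\|$ for all $x$. Write $u_S$ for the vector $u$ with its coordinates outside $S$ set to zero.

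**Definition A.1.** A rule *tracks* $B$ if, for some constant $C$, the following hold at every round.

- **(T1)** For all $x$, $\ \mu_t(x)+B(u_t(x))\le\mu_t(x^t)+C\|u_t(x^t)\|$.
- **(T2)** If the round is $\eta$-accurate with $\eta\le1/2$ and $x^t=y^*$, then $\Delta\le B(u_t(y^*)_S)+C\eta\|u_t(y^*)\|$.

**Lemma A.2.** *$\mathrm{UCB}(B)$ tracks $B$.*

*Proof.* (T1) follows from the equivalence of norms. For (T2), put $u=u_t(y^*)$. Comparing the acquisition values of $y^*$ and $x^*$ gives

$$\Delta+(1-\eta)B(u_t(x^*))\le B(u)+\eta\|u\|.$$

The two points share their entries outside $S$, so $B(u_t(x^*))\ge B(u_{S^c})$. Since $B(u)\le B(u_S)+B(u_{S^c})$, we get $\Delta\le B(u_S)+\eta B(u_{S^c})+\eta\|u\|$. ∎

**Lemma A.3.** *Every rule that tracks $B$ satisfies (1).*

*Proof.* **Step 1: only near ties matter.** Round $t$ fails to be $1$-accurate with probability at most $|\mathcal D|e^{-\beta_t/2}\le t^{-2}$. By Hölder's inequality, such rounds contribute $O(\sum_t t^{-3/2})=O(1)$ to $\mathbb ER_T$.

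In a $1$-accurate round, (T1) at $x^*$ gives $\Delta_{x^t}\le(C+1)\|u_t(x^t)\|$. Let $Q_x$ count the $1$-accurate rounds $t\le T$ with $x^t=x$. By (5),

$$Q_x\le\min\{T,\ 1+C'\beta_T/\Delta_x^2\}\qquad(x\ne x^*). \tag{7}$$

By (4), the gap of the third-best point, if there is one, is below $s$ with probability $O(s^2)$. Its inverse is therefore integrable, and points other than $x^*,y^*$ contribute $O(\log T)$.

The gap $\Delta$ has a bounded density. Let $J_T=[T^{-1/2}\log T,\ 1/\log T]$. Integrating (7) over $\Delta\notin J_T$ gives

$$\mathbb ER_T=\mathbb E\big[\Delta Q_{y^*};\ \Delta\in J_T\big]+O(\log T\log\log T). \tag{8}$$

**Step 2: counting the queries of $y^*$.** Let $\Xi_L$ be the event that, for every entry and every $m\ge1$, the sum of its first $m$ noises has modulus at most $L\sqrt m\log^{1/4}(m+2)$. This event is independent of $\theta$. By the law of the iterated logarithm, $\Pr(\Xi_L)\to1$ as $L\to\infty$. Set

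$$\Omega_L=\Xi_L\cap\{\|\theta\|<L\}\cap\{f(y^*)-f(z)>1/L\text{ for all }z\ne x^*,y^*\}.$$

Fix $L$. All estimates in this step are uniform on $\Omega_L\cap\{\Delta\in J_T\}$.

By (6), round $t$ is $\eta_t$-accurate for a deterministic sequence $\eta_t\to0$. Put

$$N^\circ=\sigma^2\beta_TB(\mathbf 1_S)^2/\Delta^2,$$

so that $\log T=o(N^\circ)$ and $N^\circ=o(T)$. By (7), $y^*$ is queried $N=Q_{y^*}+O(1)=O(N^\circ)$ times, and the other suboptimal points $O(\log T)$ times. So $x^*$ is queried $(1-o(1))T$ times.

Suppose that $N>N^\circ$, and consider the last round $t\le T$ that queries $y^*$. Then $t\ge N$, so $\eta_t=o(1)$. By (5), every coordinate of $u_t(y^*)$ is at most $\sigma\sqrt{\beta_T/(N-1)}$. Thus (T2) gives $N\le(1+o(1))N^\circ$.

Now consider the last round $t\le T$ that queries $x^*$. There $\beta_t\sim\beta_T$ and $\|u_t(x^*)\|=O(\sqrt{\log T/T})=o(\Delta)$. Thus (T1) at $y^*$ gives $B(u_t(y^*))\le(1+o(1))\Delta$. For $i\in S$, queries at $x^*$ do not observe the $i$th entry of $y^*$. So (5) gives

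$$B(u_t(y^*))^2\ge\frac{\sigma^2\beta_tB(\mathbf 1_S)^2}{N+O(\log T)}.$$

Hence $N\ge(1-o(1))N^\circ$. We conclude that $Q_{y^*}=(1+o(1))N^\circ$.

**Step 3: integrating the gap.** Fix an ordered pair $(x,y)$ and let $G=f(x)-f(y)$. Write $\theta=\theta^\perp+Gh$, where $h$ is deterministic and $\theta^\perp$ is independent of $G$. Define the open set

$$O_L=\{\theta:\|\theta\|<L,\ f(y)-f(z)>1/L\text{ for all }z\ne x,y\}.$$

We allow $L=\infty$, in which case $\Omega_L$ has probability one. Restricted to $\Omega_L\cap\{(x^*,y^*)=(x,y)\}$, the gap $\Delta$ has density

$$\Pr(\Xi_L)\,\Pr(\theta^\perp+sh\in O_L)\,\frac{e^{-s^2/(2v(x,y))}}{\sqrt{2\pi v(x,y)}},\qquad s>0.$$

By (4), $\theta^\perp$ almost surely avoids the boundary of $O_L$. So this density has a limit $\rho_L(x,y)$ as $s\downarrow0$, and $\rho_L\uparrow\rho_\infty=\rho$. Since $\int_{J_T}ds/s\sim\frac12\log T$,

$$\mathbb E\big[\Delta^{-1};\ \Delta\in J_T,\ \Omega_L,\ (x^*,y^*)=(x,y)\big]=\big(\tfrac12\rho_L(x,y)+o(1)\big)\log T.$$

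Recall that $\beta_T\sim4\log T$. For finite $L$, Step 2 shows that $\Omega_L$ contributes

$$\Big(2\sigma^2\sum_{(x,y)}\rho_L(x,y)B(\mathbf 1_{S(x,y)})^2+o(1)\Big)\log^2T$$

to (8). By (7), its complement contributes at most $\big(C''\sum_{(x,y)}(\rho-\rho_L)(x,y)+o(1)\big)\log^2T$, with $C''$ independent of $L$. Let $T\to\infty$ and then $L\to\infty$. Each unordered pair appears twice, which gives (1). ∎

Theorem 3.4 follows from Lemmas A.2 and A.3.

## B Tie Densities

The remaining proofs use the following classical facts. The first three concern finite centered Gaussian families [19], and the last two are in [20].

- *Sudakov.* If $m$ variables are at pairwise $L^2$ distance at least $s$, their expected maximum is at least $cs\sqrt{\log m}$, with $c>0$ absolute.
- *Sudakov–Fernique.* Increasing all pairwise $L^2$ distances does not decrease the expected maximum.
- *Poincaré.* The variance of the maximum is at most the largest variance.
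- *Prékopa.* Marginals of log-concave functions are log-concave.
- *Brascamp–Lieb.* A probability density equal to the standard Gaussian density times a log-concave function has covariance at most $I$.

Call two variables adjacent if some factor uses both.

**Lemma B.1.** *If $\rho(x,y)>0$, then $A(x,y)$ is connected.*

*Proof.* Suppose that $A(x,y)$ splits into two nonempty parts with no factor meeting both. Let $z_1$ and $z_2$ be obtained from $x$ by copying $y$ on the first and second part, respectively. Then $f(z_1)+f(z_2)=f(x)+f(y)$. If $x$ and $y$ are both maximizers, so is $z_1$. By (4), this has probability zero given $f(x)=f(y)$. ∎

Write $f(x)=\langle\psi_x,g\rangle$, with $\psi_x=K^{1/2}\chi_x$ and $g$ standard Gaussian. Let $\mathcal C_x$ be the convex cone of those $g$ for which $x$ is a maximizer. It has positive probability, because $x$ is the unique maximizer when $\theta=\chi_x$. Put $M=\mathbb E\max f>0$.

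The next lemma is Gaussian integration by parts. A similar computation appears in [18].

**Lemma B.2.** *We have*

$$\mathbb E[g\,\mathbf 1_{\mathcal C_x}]=\sum_{y\ne x}\rho(x,y)(\psi_x-\psi_y),\qquad\sum_{\{x,y\}}\rho(x,y)v(x,y)=M.$$

*Proof.* By (4), the hyperplanes $\{f(x)=f(y)\}$, $y\ne x$, are distinct. The face of $\mathcal C_x$ in the hyperplane of $y$ has inner unit normal $(\psi_x-\psi_y)/\sqrt{v(x,y)}$. Its Gaussian surface measure is $\sqrt{v(x,y)}\,\rho(x,y)$. The divergence theorem gives the first identity. For the second, take the inner product with $\psi_x$ and sum over $x$. ∎

Under Assumption 3.3(a), $2\kappa|S(x,y)|\le v(x,y)\le4|S(x,y)|$. Hence

$$M/4\le W(B_{\rm cen})\le M/(2\kappa). \tag{9}$$

Next, fix an entry $e=(i,a)$. Let $X_e$ be the best point with $x_{\mathcal V_i}=a$, and $Y_e$ the best point with $x_{\mathcal V_i}\ne a$. Define $\zeta_e$ by $f(X_e)-f(Y_e)=\theta_e-\zeta_e$. The triple $(X_e,Y_e,\zeta_e)$ depends only on the other entries. This is the usual construction of a critical droplet [14, 15].

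Let $p_e$ be the conditional density of $\theta_e$ given the other entries. Under Assumption 3.3, it is Gaussian with variance in $[\kappa,1]$.

**Lemma B.3.** *If $x_{\mathcal V_i}=a\ne y_{\mathcal V_i}$, then $\rho(x,y)=\mathbb E[p_e(\zeta_e);\ X_e=x,\ Y_e=y]$.*

*Proof.* Let $G=f(x)-f(y)$. We compute the limit of $s^{-1}\Pr(X_e=x,\ Y_e=y,\ 0<G<s)$ as $s\downarrow0$ in two ways. Conditioning on the other entries gives the right-hand side. Conditioning on $G$, as in Step 3 above, gives $\rho(x,y)$. Indeed, when $G=0$, the inequalities defining $\{X_e=x,\ Y_e=y\}$ say exactly that $x$ and $y$ beat every other point. ∎

## C Banded Graphs

*Proof of Theorem 4.1.* No factor uses two of the variables $1,1+w,1+2w,\dots$. Start from the all-ones point and change each of these variables to $2$ whenever that increases $f$. Each has expected gain at least $\sqrt{\kappa/\pi}$. Since $n\le\ell d$, (9) gives

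$$W(B_{\rm cen})\ge\frac M4\ge\frac{n}{4w\ell}\sqrt{\kappa/\pi}.$$

For the numerator, use $|S|^2\le\sum_{i\in S}\ell|A|$ and put $A_e=A(X_e,Y_e)$. Lemmas B.1 and B.3 give

$$W(B_{\rm add})\le\frac{\ell}{\sqrt{2\pi\kappa}}\sum_e\mathbb E\big[|A_e|;\ A_e\text{ is connected}\big].$$

There are at most $nq^w$ entries, so it suffices to bound each expectation by a constant.

Call factor $k$ *steep* if $\big|f^{(k)}(b)+\#\{j:b_j\ne1\}\big|<1/2$ for all $b$. Resetting any coordinate different from $1$ to $1$ strictly increases a steep factor. The covariance matrix of a factor has dimension at most $q^w$ and eigenvalues in $[\kappa,q^w]$. So each factor is steep with probability at least some $p=p(q,w,\kappa)>0$.

Cut $[d]$ into consecutive blocks of length $w$, the last possibly shorter. Call a block a *barrier* if all factors meeting it are steep. Each block is a barrier with probability at least $p^{w\ell}$. These events are independent for any family of pairwise nonadjacent blocks.

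Let $e=(i,a)$. Both $X_e$ and $Y_e$ equal $1$ on every barrier disjoint from $\mathcal V_i$, so $A_e$ avoids these barriers. The set $A_e$ meets $\mathcal V_i$, and a connected set cannot skip $w$ consecutive indices. If $A_e$ is connected, it therefore lies between the nearest such barriers on either side. Inspecting every second block bounds the expected length of this interval by $w(2+4p^{-w\ell})$. ∎

## D Large Grids

We work under the hypotheses of Theorem 4.2, with $q\to\infty$. Let $\bar m=\sqrt{2(d/n)\log q}$. Call $x$ *$\epsilon$-high* if $f^{(i)}(x_{\mathcal V_i})\ge(1-\epsilon)\bar m$ for all $i$.

For independent entries, the next lemma also follows from [16]. We give the standard second-moment argument.

**Lemma D.1.** *$M\ge(1-o(1))\,n\bar m$.*

*Proof.* Suppose first that the entries are independent, and fix $\epsilon\in(0,1)$. An entry exceeds $(1-\epsilon)\bar m$ with probability $p=q^{-(1-\epsilon)^2d/n+o(1)}$. The number $H$ of $\epsilon$-high points has mean $q^dp^n$. Grouping pairs by the set $A$ on which they differ gives

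$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le\sum_{A\subseteq[d]}q^{|A|-d}p^{|\mathcal F(A)|-n}\le\sum_{A\subseteq[d]}\big(q\,p^{n/d}\big)^{|A|-d}=1+o(1).$$

So $H>0$ with probability tending to $1$. Since $\operatorname{Var}(\max f)\le n$, the claim follows in this case.

In general, choose $L$ such that all correlations at distance at least $L$ are at most $\epsilon$. On a subgrid of spacing $L$, we have $v(x,y)\ge2(1-\epsilon)|S(x,y)|$. By Sudakov–Fernique, $M$ is at least $\sqrt{1-\epsilon}$ times its value for independent entries on $[\lfloor q/L\rfloor]^d$. Let $q\to\infty$ and then $\epsilon\to0$. ∎

Let $\mathcal E$ be the event that two distinct points agree in some coordinate and both have value at least $\max f-1$.

**Lemma D.2.** *$\Pr(\mathcal E)\to0$.*

*Proof.* The chi-square tail bound and a union bound show that, with probability tending to $1$,

$$\max_x\sum_if^{(i)}(x_{\mathcal V_i})^2\le(1+o(1))\,n\bar m^2.$$

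By Lemma D.1 and Poincaré, also $\max f\ge(1-o(1))n\bar m$ with probability tending to $1$. On these events, every $x$ with $f(x)\ge\max f-1$ satisfies

$$\sum_i\big(f^{(i)}(x_{\mathcal V_i})-\bar m\big)^2=\sum_if^{(i)}(x_{\mathcal V_i})^2-2\bar mf(x)+n\bar m^2=o(\bar m^2).$$

Such points are therefore $\epsilon$-high for any fixed $\epsilon$. It remains to show that, for small $\epsilon$, the expected number of $\epsilon$-high pairs $x\ne y$ with $A(x,y)\ne[d]$ tends to zero.

Put $\alpha=(1-\epsilon)^2d/n$. One entry exceeds $(1-\epsilon)\bar m$ with probability at most $q^{-\alpha}$. By the tail bound for their sum, two entries with correlation at most $r\ge0$ both do so with probability at most $q^{-2\alpha/(1+r)}$.

Take $L$ as in Lemma D.1 and group the pairs by $A'=\{j:|x_j-y_j|\ge L\}$, a proper subset of $[d]$. Each group has at most $(2L)^dq^{d+|A'|}$ pairs. Its expected number of $\epsilon$-high pairs is thus $O(q^\gamma)$, where

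$$\gamma=\begin{cases}d+|A'|-\alpha\big(n+\frac{1-\epsilon}{1+\epsilon}|\mathcal F(A')|\big),&A'\ne\emptyset,\\[2pt] d-\alpha\big(n+\frac{\kappa}{2-\kappa}\big),&A'=\emptyset.\end{cases}$$

The second case uses one factor on which $x$ and $y$ differ. For small $\epsilon$ both exponents are negative, the first by strict balance. ∎

*Proof of Theorem 4.2.* The standard normal density $\phi$ satisfies

$$\phi(z)\le3\int_z^{z+1}(1+|s|)\phi(s)\,ds.$$

For $z\ge0$, this holds because $\int_z^{z+1}s\phi(s)\,ds\ge(1-e^{-1/2})\phi(z)$. For $z<0$, it holds because $\phi\ge e^{-1/2}\phi(z)$ on $[z,z+1]$.

Let $\xi_e$ be the standardized residual of $\theta_e$ given the other entries. The inequality above and Lemma B.3 give, for each factor $i$,

$$\sum_{\substack{(x,y):\ i\in S(x,y)\\ A(x,y)\ne[d]}}\rho(x,y)\le\frac3{\sqrt\kappa}\sum_{e=(i,a)}\mathbb E\big[1+|\xi_e|;\ 0<f(X_e)-f(Y_e)<1,\ A(X_e,Y_e)\ne[d]\big].$$

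The event indexed by $a$ implies $x^*_{\mathcal V_i}=a$, so these events are disjoint. Each is contained in $\mathcal E$. The right-hand side is therefore at most $3\kappa^{-1/2}\,\mathbb E[1+\max_e|\xi_e|;\ \mathcal E]$.

The $\xi_e$ are at most $nq^{\bar d}$ standard normal variables, so $\mathbb E\max_e\xi_e^2=O(\log q)$. By Cauchy–Schwarz and Lemma D.2, the last bound is $o(\sqrt{\log q})$.

Summing over $i$, pairs with $A(x,y)\ne[d]$ contribute $o(\sqrt{\log q})$ to $W(B_{\rm cen})$. By (9) and Lemma D.1, $W(B_{\rm cen})$ is at least of order $\sqrt{\log q}$. Hence $\Pr(\mathsf S=[n])\to1$, and (2) gives the limit of the price. ∎

## E Expanders

Define

$$b_x=\mathbb E[g\mid\mathcal C_x],\qquad w_x(y)=\frac{\rho(x,y)}{\Pr(\mathcal C_x)},\qquad m_x(y)=\langle b_x,\psi_x-\psi_y\rangle.$$

Thus $m_x(y)$ is the mean lead of $x$ over $y$, given that $x$ is optimal. The first lemma says that a large mean lead makes a tie very unlikely.

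**Lemma E.1.** *$w_x(y)\,m_x(y)\le3\exp\big(-m_x(y)^2/(8v(x,y))\big)$.*

*Proof.* Condition on $\mathcal C_x$ and drop the arguments. Then $G=f(x)-f(y)$ is nonnegative with mean $m$. As in Step 3 of Lemma A.3, its density tends to $w$ at $0$. By Prékopa's theorem, its density and its survival function are log-concave. Hence $\Pr(G>s)\le e^{-ws}$, and so $wm\le1$.

By Brascamp–Lieb, $G$ has variance at most $v$ under every exponential tilt of its law. Hence $\mathbb Ee^{s(G-m)}\le e^{s^2v/2}$ for all real $s$. Since $1-e^{-z}\ge3z/4$ on $[0,1/2]$,

$$\tfrac38\,wm\le1-e^{-wm/2}\le\Pr(G\le m/2)\le e^{-m^2/(8v)}.\qquad∎$$

Call a pair *far* if $|S(x,y)|\ge n/4$, and *near* otherwise. Let $\rho_{\rm far}$ be the sum of $\rho$ over unordered far pairs.

**Lemma E.2.** *Under the hypotheses of Theorem 4.3, $\rho_{\rm far}\ge M/(8n)$.*

*Proof.* **Step 1: the maximum is large.** The fraction of $\mathcal D$ within Hamming distance $d/4$ of a given point is at most

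$$\min\{e^{-d/8},\ 2^dq^{-3d/4}\}\le q^{-d/9}.$$

A greedy choice therefore yields at least $q^{d/9}$ points at pairwise distance at least $d/4$. Since $\Lambda\ge1$, all their pairs are far, so $v\ge\kappa n/2$ for these pairs. Sudakov's inequality gives

$$M^2\ge c_0\kappa nd\log q, \tag{10}$$

with an absolute constant $c_0\in(0,1]$.

**Step 2: counting near pairs.** Put $\tau=M/(8n)$ and

$$Z=3\max_x\sum_{y\text{ near }x:\ \rho(x,y)>0}e^{-\tau^2v(x,y)/8}.$$

A near pair with $|A(x,y)|=s$ has $v\ge2\kappa\Lambda ns/d$, by expansion. With (10), this gives $\tau^2v/8\ge c_0\kappa^2\Lambda s\log q/256$.

By Lemma B.1, only connected sets $A(x,y)$ occur. There are at most $d(\bar d\ell)^{2s}$ connected sets of size $s$, since each is traced by a walk around a spanning tree. Each corresponds to at most $q^s$ points $y$. Hence

$$Z\le3d\sum_{s\ge1}\omega^s,\qquad\omega=(\bar d\ell)^2\,q^{1-c_0\kappa^2\Lambda/256}.$$

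If $C_0$ is large enough, then $\omega\le c_0\kappa/200$. In that case (10) gives $Z\le6d\omega\le M^2/(16n)$.

**Step 3: far pairs make up the rest.** All the $\psi_x$ have squared norm $n$. Lemma B.2 therefore gives

$$\|b_x\|^2=\sum_yw_x(y)m_x(y),\qquad\sum_yw_x(y)v(x,y)=2\langle b_x,\psi_x\rangle\le2\sqrt n\,\|b_x\|.$$

The terms of the first sum are nonnegative, and we cover them with three groups.

- Terms with $m_x(y)\le\tau v(x,y)$ total at most $2\tau\sqrt n\,\|b_x\|$, by the second relation.
- Near terms with $m_x(y)>\tau v(x,y)$ total at most $Z$, by Lemma E.1.
- Far terms total at most $2\sqrt n\,\|b_x\|\,w_x^{\rm far}$, by Cauchy–Schwarz, where $w_x^{\rm far}=\sum_{y\text{ far from }x}w_x(y)$.

Solving the resulting quadratic inequality gives

$$\|b_x\|\le2\tau\sqrt n+2\sqrt n\,w_x^{\rm far}+\sqrt Z.$$

Finally,

$$M=\sum_x\Pr(\mathcal C_x)\langle b_x,\psi_x\rangle\le\sqrt n\sum_x\Pr(\mathcal C_x)\|b_x\|\le2\tau n+4n\rho_{\rm far}+\sqrt{nZ}\le\frac M2+4n\rho_{\rm far}.\qquad∎$$

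*Proof of Theorem 4.3.* Lemma E.2 and (9) give

$$\Pr(|\mathsf S|\ge n/4)\ge\frac{(n/4)\,\rho_{\rm far}}{W(B_{\rm cen})}\ge\frac\kappa{16},\qquad\Pi(B)\ge\frac{\kappa}{4n}\min_{|S|\ge n/4}B(\mathbf 1_S)^2. \tag{11}$$

The bounds for $B_{\rm add}$ follow from (2) and (11).

For DuMBO's term, each $k$ belongs to exactly $|\mathcal N_k|$ neighborhoods. Cauchy–Schwarz, applied within each neighborhood and then across neighborhoods, gives

$$B_{\rm nb}(\mathbf 1_S)\ge\sum_i\frac1{\sqrt{|\mathcal N_i|}}\sum_{k\in\mathcal N_i\cap S}\frac1{|\mathcal N_k|}\ge\frac{|S|}{\sqrt{N_{\max}}},\qquad B_{\rm nb}(\mathbf 1_S)^2\le n\sum_{k\in S}\frac1{|\mathcal N_k|}\le\frac{n|S|}{N_{\min}}.$$

Insert the first bound in (11) and the second in (2).

Now let $B$ be $r$-local. A ball of radius $2r$ contains at most $N_{\max}^{2r}$ factors. So $S$ has a subset $S'$ of size at least $|S|/N_{\max}^{2r}$ whose elements are at pairwise distance greater than $2r$. Each summand of $B$ depends on at most one coordinate in $S'$. Using $B(0)=0$,

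$$B(\mathbf 1_S)\ge B(\mathbf 1_{S'})=\sum_{k\in S'}B(\mathbf 1_{\{k\}})\ge|S'|.$$

Inserting this in (11) completes the proof. ∎

The following standard construction shows that the theorem is not vacuous.

**Lemma E.3.** *For all $n\ge k\ge8$, there is a $(k/4)$-expander with $d=n$ and $\bar d,\ell\le k$.*

*Proof.* Take the union of $k$ independent uniform perfect matchings between variables and factors. By monotonicity, it suffices to check sets of size $s\le\lceil n/k\rceil$. Put $z=\min\{ks,n\}/(4n)\le1/4$. Some set of size $s$ meets fewer than $zn$ factors with probability at most

$$\binom ns\binom n{\lfloor zn\rfloor}z^{ks}\le\Big[\frac kz\Big(\frac ez\Big)^{k/4}z^k\Big]^s\le\big(4k\,2^{-k}\big)^s.$$

These probabilities sum to at most $1/7$. ∎

These graphs satisfy the hypothesis of Theorem 4.3 as soon as $k/4\ge C_0\kappa^{-2}\log(2k^2/\kappa)$.

## F Gap-Scaled UCB

*Proof of Theorem 5.1.* By Lemma A.3, it suffices to show that the rule tracks $B_{\rm cen}$. Drop the round index, except in $x^t$. The bonus in (3) is $h(x)=\sum_iu_i(x)^2/\max\{\lambda,u_i(x)\}$. It satisfies

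$$h(x)\le\sqrt n\,\|u(x)\|,\qquad\|u(x)\|\le\max\{\lambda,h(x)\}. \tag{12}$$

The second inequality follows from $h(x)\ge\|u(x)\|^2/\max\{\lambda,\|u(x)\|\}$.

**(T1).** Let $I=\mu(x^t)+h(x^t)$ be the largest acquisition value.

- If $x\ne\hat x$, then $I-\mu(x)\ge\max\{\lambda,h(x)\}$. So $\mu(x)+\|u(x)\|\le I$.
- If $x=\hat x\ne x^t$, then $h(x^t)\ge\lambda+h(x)\ge\|u(x)\|$. So $\mu(x)+\|u(x)\|\le I+h(x^t)$.
- If $x=\hat x=x^t$, then (T1) is immediate.

By (12), (T1) holds with $C=2\sqrt n$.

**(T2).** Suppose that $x^t=y^*$ in an $\eta$-accurate round with $\eta\le1/2$. By (T1), every $x$ satisfies

$$(1-\eta)\|u(x)\|\le f(y^*)-f(x)+(2\sqrt n+\eta)\|u(y^*)\|.$$

Put $\varepsilon=(4\sqrt n+1)\,\eta\,\|u(y^*)\|$. Then $|\mu(x)-f(x)|\le(f(y^*)-f(x))_+ +\varepsilon$. It follows that

$$\mu(x^*)\ge f(x^*)-\varepsilon,\qquad\mu(x)\le f(y^*)+\varepsilon\quad\text{for all }x\ne x^*.$$

If $\Delta\le2\varepsilon$, then (T2) holds. Otherwise $\hat x=x^*$ and $\lambda\ge\Delta-2\varepsilon>0$. The rule chose $y^*$ over $x^*$, and their bonuses agree outside $S$. Hence

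$$\lambda\le\mu(x^*)-\mu(y^*)\le h(y^*)-h(x^*)\le\|u(y^*)_S\|^2/\lambda.$$

Thus $\Delta\le\lambda+2\varepsilon\le\|u(y^*)_S\|+2\varepsilon$, which is (T2). ∎
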